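\pdfoutput=1
\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Wedge}{{\textstyle\bigwedge^2}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{Learning Random Mixed Unitary Channels\\ Without Knowing the Unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a mixture of $r$ Haar-random unitaries in dimension $d\ge2$ can be learned when neither the weights nor the unitaries are known. We find the exact threshold. For generic weights, the channel almost surely determines its $r$-term decomposition if $r\le d^2-3$, and almost surely fails to determine even the weights if $r\ge d^2-2$. For $r\le cd^2$, where $c$ is a small universal constant, we show that with high probability the recovery is stable, with a dimension-free constant. In this range a collective measurement learns the sorted weights to mean-square error $\varepsilon^2$ from $O(1/\varepsilon^2)$ channel uses as $\varepsilon\to0$, the same order as with known unitaries. For $2\le r\le cd^2$, equal weights and $e^{-\Omega(d^2)}\le\varepsilon\le1/5$, learning the unitaries themselves takes $\Theta(rd^2/\varepsilon^2)$ uses with quantum memory and $\Theta(r^2d^2/\varepsilon^2)$ uses without it.
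\end{abstract}

\tableofcontents

\section{Introduction}

Quantum learning theory asks how many experiments it takes to characterize a quantum system, and how far entanglement and quantum memory can reduce that number. For noise processes, the best understood model is the Pauli channel~\cite{flammia}, whose eigenvalues can be estimated exponentially faster with an entangled ancilla~\cite{chen22,chen24}.

Tu and Jiang~\cite{tujiang} proposed extending this theory to the \emph{mixed unitary channel}
\begin{equation}\label{eq:muc}
\Lambda(\rho)=\sum_{a=1}^r\theta_aU_a\rho U_a^\dagger
\end{equation}
on a $d$-dimensional system, which may describe realistic noise with fewer terms. They bound the cost of estimating the weights $\theta$ in terms of the \emph{rank} $r$ and the probe dimension. They also give a protocol with $O(1/\varepsilon^2)$ samples for $r=d^2$ Haar-random unitaries. Throughout, the learner is handed the list $U_1,\dots,U_r$. For Pauli noise this assumption is harmless, because twirling supplies the list. For general noise, the list of errors is a large part of what one wants to find out.

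In this work the list is unknown. The first difficulty is that the problem may have no answer. A channel has many Kraus representations, and if two of them consist of multiples of unitaries, no experiment on the channel can tell which one occurred.

Our first result decides exactly when this happens. For every $d\ge2$, almost every decomposition of the form~\eqref{eq:muc} is the only $r$-term decomposition of its channel if
\begin{equation}
r\le d^2-3 .
\end{equation}
For every larger $r$, almost every decomposition can be deformed so that the weights change and the channel does not (Theorem~\ref{th:threshold}). Counting parameters would allow $r=d^2-2$, so it is wrong by one in every dimension. At the rank $r=d^2$ treated in~\cite{tujiang}, prior knowledge of the unitaries is indispensable.

Our second result gives sample complexities for Haar-random unitaries with $r\le cd^2$, where $c$ is a small universal constant. With high probability, accuracy for the channel translates into accuracy for the individual terms, with only a constant loss (Lemma~\ref{lm:rigid} and Theorem~\ref{th:stable}). The sorted weights can then be learned to mean-square error (MSE) $\varepsilon^2$ by collective measurements on
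\begin{equation}
N=O\!\left(\frac1{\varepsilon^2}+\frac{rd^2\sqrt{r+d}}{\varepsilon}\right)
\end{equation}
samples (Theorem~\ref{th:upper}). In the asymptotic regime of~\cite{tujiang}, the list is therefore worth only a constant factor. For learning the unitaries too, with $r\ge2$ equal weights and $e^{-\Omega(d^2)}\le\varepsilon\le1/5$, the optimal cost is $\Theta(rd^2/\varepsilon^2)$ with quantum memory and $\Theta(r^2d^2/\varepsilon^2)$ without (Corollary~\ref{cor:tight}). So the quantum advantage for this task is of the order of the rank. Both lower bounds allow adaptivity, and the first also allows concatenation and mid-circuit measurements.

The closest uniqueness result that we know is due to Girard et al.~\cite{girard}. It applies when the products $U_a^\dagger U_b$ span a space of dimension $r^2-r+1$, which requires $r\le d$. Their notion of uniqueness also excludes decompositions with more than $r$ terms; we obtain that stronger conclusion for $r\le cd^2$. Channel tomography has the rate $rd^2/\varepsilon^2$ for Kraus rank $r\ge2$~\cite{cgoyz}, and the rate $r^2d^2/\varepsilon^2$ without memory under a spectral gap assumption~\cite{chenoufkir}. Those results concern estimating the channel. Their algorithms do not return the unitaries, and their lower bounds range over channels that need not be mixed unitary.

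In geometric terms, Theorem~\ref{th:threshold} is about secant varieties, like the Alexander--Hirschowitz theorem~\cite{ah}. General dimension bounds for varieties with a group action~\cite{bc} lose an additive term equal to the dimension of the variety, which here is the whole range of $r$. We use the identifiability criterion of Chiantini, Ottaviani and Vannieuwenhoven~\cite{co,cov}. The new step is to verify it for all $d$, by moving the unitaries close to the identity and building up the matrix algebra one square root at a time.

We emphasize two limits. Our bounds count channel uses, and we do not give computationally efficient estimators. Between $cd^2$ and $d^2-3$ we prove uniqueness, but no quantitative sample bound.

After fixing notation, we prove the threshold, then the lower bounds, then stability, and finally the matching upper bounds.

\section{Notation}

\begin{itemize}
\item $d$: dimension of the system on which the channel acts (called $d_\Lambda$ in~\cite{tujiang}).
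\item $N$: number of channel uses.
\item $M$: the complex $d\times d$ matrices, with matrix units $e_{pq}$ and $\{x,y\}=xy+yx$.
\item $\tau=\Tr/d$, $\langle A,B\rangle=\tau(A^\dagger B)$ and $\|A\|_p=\tau(|A|^p)^{1/p}$. The operator norm is $\|\cdot\|_{\op}$, and $\|\cdot\|$ is the Euclidean norm on $\CC^r$ or on $M^r$.
\item $|A\rangle=(A\otimes I)\,d^{-1/2}\sum_j|jj\rangle$. This identifies $M$ isometrically with $\CC^d\otimes\CC^d$.
\item $\mu=(\theta_a,U_a)_{a=1}^r$: a \emph{decomposition}, where $\theta$ is a probability vector (zeros are allowed) and the $U_a$ are unitary. Its channel is~\eqref{eq:muc}.
\item $J_\mu=\sum_a\theta_a|U_a\rangle\langle U_a|$: the Choi state.
\item $K(\mu)=(\sqrt{\theta_a}\,U_a)_a\in M^r$: the Kraus list. It is a unit vector that purifies $J_\mu$. An $r\times r$ matrix $W$ acts by $(WK)_b=\sum_aW_{ba}K_a$.
\item $\theta^\downarrow$: the vector $\theta$ sorted in decreasing order.
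\item $c,C$: positive universal constants, which may change from line to line.
\end{itemize}
A property is \emph{generic} if it holds outside a proper algebraic subset.

\section{Main Results}

The learner knows $d$ and $r$, and has access to the channel of an unknown decomposition $\mu$. The order and the phases of the unitaries have no physical meaning, so we measure the error of an estimate $\nu$ by
\begin{equation}
\Delta(\mu,\nu)=\min_P\|K(\nu)-PK(\mu)\|,
\end{equation}
where $P$ ranges over permutation matrices whose nonzero entries are replaced by phases. Small $\Delta$ means that, after matching terms, the weights are close in Hellinger distance and the unitaries have small weighted infidelity. Allowing all unitary matrices gives instead the Bures distance between the Choi states,
\begin{equation}
B(\mu,\nu)=\min_{W\in U(r)}\|K(\nu)-WK(\mu)\|,
\end{equation}
which depends only on the two channels.

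We compare two kinds of protocols. A protocol \emph{with quantum memory} interleaves $N$ uses of the channel with arbitrary operations on the system and an ancilla of any size. A protocol \emph{without quantum memory} may also use any ancilla and may adapt to earlier outcomes, but it measures and discards the entire state after each use. The second kind includes the non-concatenating independent one-measurement-per-state (IOMS) protocols of~\cite{tujiang}.

\subsection{Rank Threshold for Identifiability}

The proof has three parts. First, we construct chains of subspaces of $M$ by adjoining square roots. Second, we use them to show that certain bivectors derived from $x\wedge x^2$ are independent. Finally, we show that these bivectors control the channel when all the unitaries are near the identity. Throughout this subsection,
\begin{equation}
m=d^2-4 .
\end{equation}

\begin{definition}[Chain]
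A chain of length $k$ consists of a two-dimensional subspace $Z_0\subset M$ containing $I$, and matrices $y_1,\dots,y_k$ with the following properties. Writing $Z_b=Z_{b-1}+\CC y_b$, we have $y_b\notin Z_{b-1}$ and $y_b^2\in Z_{b-1}$, and the image of
\begin{equation}
L_b:M\to M/Z_b,\qquad z\mapsto\{y_b,z\},
\end{equation}
has codimension at most one. The chain is \emph{loose at $j$} if $L_j$ is onto and $L_jy_{j-1}\ne0$.
\end{definition}

\begin{lemma}\label{lm:chain}
For $d\ge3$ and each $j$ with $4\le j\le m$, there is a chain of length $m$ that is loose at $j$.
\end{lemma}

\begin{proof}
Let $h=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_i=3^i$. Start with $Z_0=\spn\{I,h^2\}$ and $y_1=h$. The map $L_1$ is onto because $h$ is positive definite. We use two moves to extend a chain whose last space is $Z\supseteq Z_1$.

\emph{Root move.} If $u\in Z$ and $u^2\notin Z$, take
\begin{equation}
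y=(I+su)^{1/2}=I+\tfrac s2u-\tfrac{s^2}8u^2+O(s^3)
\end{equation}
for small $s\ne0$. Then $y\notin Z$ and $y^2\in Z$, and the new map $L$ is onto because $y$ is near $I$. For $z\in Z$ we have $\{y,z\}\equiv\frac s2\{u,z\}+O(s^2)$ modulo $Z$. So $Lz\ne0$ for small $s$ whenever $u^2$ and $\{u,z\}$ are independent modulo $Z$.

\emph{Unit move $pq$.} If $p\ne q$ and $e_{pq}\notin Z$, take $y=h'+e_{pq}$, where $h'=h-\frac12(\lambda_p+\lambda_q)I$. Then $y^2=h'^2\in Z_1$, and the move adjoins $e_{pq}$ to $Z$. The eigenvalues $h'_i$ of $y$ are distinct, and $h'_i+h'_k=0$ only for $\{i,k\}=\{p,q\}$. Hence $\{y,M\}$ has codimension two in $M$. The matrix
\begin{equation}
\ell=e_{pp}-e_{qq}-(\lambda_p-\lambda_q)e_{qp}
\end{equation}
anticommutes with $y$, so $\Tr(\ell\{y,z\})=0$ for all $z$, whereas $\Tr(\ell h)\ne0$. Thus $h\in Z$ lies outside $\{y,M\}$, and the image of $L$ has codimension at most one.

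By polarization, a subspace that contains $I$ and $h$ and is closed under squaring contains every polynomial in $h$. So a root move with diagonal $u$ is available as long as $Z$ misses some diagonal matrix. It follows that one of the moves is available whenever $Z\ne M$. It therefore suffices to build a chain of length $j$ that is loose at $j$.

\emph{Case $j\ge5$.} After $y_1$, make $j-5$ moves, each of which is a diagonal root move or a unit move outside the upper left $3\times3$ block. The number of such moves available is $(d-3)+(d^2-d-6)=m-5$. Then make the unit moves $12$, $23$, $31$, in this order. All matrices in $Z_{j-1}$ vanish in the entries $13$, $21$ and $32$. For $u=e_{12}+e_{23}$ we have $u^2=e_{13}$ and $\{u,y_{j-1}\}\equiv e_{21}+e_{32}$ modulo $Z_{j-1}$. The root move with this $u$ is loose.

\emph{Case $j=4$, $d\ge4$.} Make the unit moves $12$ and $23$, and let $u=h^2+e_{12}$. Then $u^2\equiv h^4$ modulo $Z_3$. We have $h^4\notin Z_3$, since a quartic without a cubic term cannot have four positive roots. The $13$ entry of $\{u,y_3\}$ is $1$, and this entry vanishes on $Z_3+\CC h^4$. The root move with this $u$ is loose.

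\emph{Case $j=4$, $d=3$.} Here $Z_1$ consists of all diagonal matrices. Make the unit move $12$, and let $y_3=F-\frac32I$, where $F$ is the all-ones matrix. Then $y_3^2=\frac94I$. Under the trace pairing, the annihilator of $\{y_3,M\}$ consists of the matrices that anticommute with $y_3$. These have entries $\alpha_i+\beta_k$ with $\sum_i\alpha_i=\sum_k\beta_k=0$. Annihilating $Z_2$ forces $\beta=-\alpha$ and $\alpha_1=\alpha_2$, which leaves one dimension. So $y_3$ extends the chain.

Put $(c_1,c_2,c_3)=(1,2,4)$. Define a symmetric matrix $y_4$ by
\begin{equation}
(y_4)_{ik}=c_l,\qquad (y_4)_{ii}+(y_4)_{kk}=\frac{s-c_ic_k}{c_l},\qquad\{i,k,l\}=\{1,2,3\}.
\end{equation}
Every off-diagonal entry of $y_4^2$ equals $s$, so $y_4^2\in Z_3$. As $s\to\infty$, we have $y_4/s\to\frac18\diag(-1,3,5)$, so $L_4$ is onto for large $s$. Now read off the entries $32$, $31$, $21$. Matrices in $Z_3$ give multiples of $(1,1,1)$, the matrix $y_4$ gives $(1,2,4)$, and $\{y_4,y_3\}/s$ gives $(1,\frac12,\frac14)$ in the limit. These three vectors are independent. Hence $y_4\notin Z_3$, and $L_4y_3\ne0$ for large $s$.
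\end{proof}

Let $\bar M=M/\CC I$. The cubic map $w(x)=x\wedge x^2\in\Wedge\bar M$ depends only on the class of $x$ in $\bar M$. Its derivative at $x$ is
\begin{equation}\label{eq:D}
D_xz=z\wedge x^2+x\wedge\{x,z\},\qquad\text{and}\qquad D_xx=3w(x).
\end{equation}

\begin{lemma}\label{lm:bivector}
For generic $x_1,\dots,x_{m+1}\in M$, the following hold.
\begin{enumerate}
\item[(i)] The bivectors $D_{x_b}x_k$ with $1\le b\le k\le m$ are linearly independent. Call their span $\mathcal E$.
\item[(ii)] If $\sum_{b=1}^m\xi_bD_{x_b}z\in\mathcal E$ for all $z\in M$, then $\xi=0$.
\item[(iii)] The bivectors $D_{x_b}x_k$ with $1\le b<k\le m+1$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
For $d=2$ there is nothing to prove. Let $d\ge3$, fix $4\le j\le m$, and take a chain that is loose at $j$. Let $\mathcal S_b$ be the list of the bivectors $D_{x_i}x_k$ with $b\le i\le k\le m$. Append $D_{x_j}y_{j-1}$ to the list if $b=j$, and append $D_{x_j}x_{j-1}$ if $b<j$. We claim that, for generic $x_b,\dots,x_m$, the list $\mathcal S_b$ is independent in $\Wedge(M/Z_{b-1})$. Independence is the nonvanishing of a minor, so one example suffices.

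We use downward induction, starting from the empty list $\mathcal S_{m+1}$. The step is in the spirit of the differential Horace method~\cite{ah}. Choose $z,x_{b+1},\dots,x_m$ generic and put $x_b=y_b+tz$. Since $y_b^2\in Z_{b-1}$, in $\Wedge(M/Z_{b-1})$ we have $w(y_b)=0$ and $D_{y_b}v=y_b\wedge\{y_b,v\}$. Therefore, as $t\to0$,
\begin{equation}
\frac1{3t}D_{x_b}x_b\to y_b\wedge\{y_b,z\},\qquad D_{x_b}x_k\to y_b\wedge\{y_b,x_k\}\quad(k>b).
\end{equation}
These limits lie in the kernel of $\Wedge(M/Z_{b-1})\to\Wedge(M/Z_b)$. The map $v\mapsto y_b\wedge v$ identifies $M/Z_b$ with this kernel, and the limits become
\begin{equation}
L_bz,\ L_bx_{b+1},\ \dots,\ L_bx_m .
\end{equation}
They are $m-b+1$ generic vectors in the image of $L_b$. That image has dimension at least $d^2-(b+2)-1=m-b+1$, so they are independent. If $b=j$, the image has one more dimension, and they stay independent together with the nonzero limit $L_jy_{j-1}$ of the appended bivector. The remaining members of $\mathcal S_b$ tend to $\mathcal S_{b+1}$, which is independent in $\Wedge(M/Z_b)$ by induction. So $\mathcal S_b$ is independent for small $t\ne0$, as claimed.

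Taking $b=1$ proves (i), and also shows that generically
\begin{equation}\label{eq:extra}
D_{x_j}x_{j-1}\notin\mathcal E\qquad(4\le j\le m).
\end{equation}
The same induction proves (iii): append nothing, put $x_b=y_b$, and let $x_{m+1}$ play the role of $z$.

For (ii), suppose $\xi\ne0$ and let $j$ be the largest index with $\xi_j\ne0$. If $j\ge4$, choose $z=x_{j-1}$. The terms with $b<j$ lie in $\mathcal E$, which contradicts~\eqref{eq:extra}. If $j\le3$, let $V=\spn\{I,x_1,\dots,x_m\}$, which has codimension three. In $\Wedge(M/V)$ the space $\mathcal E$ vanishes and $D_{x_b}z=z\wedge x_b^2$. Hence $\sum_{b\le3}\xi_bx_b^2\in V$. But $I,x_1,\dots,x_m,x_1^2,x_2^2,x_3^2$ is generically a basis of $M$. For an example, take $x_1=h$, $x_2=e_{12}+e_{23}$ and $x_3=e_{21}+e_{32}$, and choose the other $x_b$ to complete a basis. This is a contradiction.
\end{proof}

We next turn to the functions of a unitary that a channel can record. Let $G=PGL_d(\CC)$, which is the complexification of the group of unitaries modulo phase. Let $\mathcal F$ be the span of the functions
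\begin{equation}
g\mapsto\ell(g)\,\ell'(g^{-1})
\end{equation}
on $G$, where $\ell$ and $\ell'$ are linear functionals on $M$.

\begin{definition}
Consider a finite-dimensional space of holomorphic functions and a list of points $p_a$. A \emph{relation} is a list of scalars $c_a$ and tangent vectors $\eta_a$ such that $\sum_a\big(c_af(p_a)+df_{p_a}(\eta_a)\big)=0$ for every $f$ in the space. A function in the space is \emph{singular} if $f(p_a)=0$ and $df_{p_a}=0$ for all $a$. We consider three properties.
\begin{enumerate}
\item[(P1)] The only relation is zero.
\item[(P2)] At the first point, the Hessians of the singular functions have no common nonzero kernel vector.
\item[(P3)] The only relation with all $c_a=0$ is zero.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:jets}
For the space $\mathcal F$, a generic list of $r\le d^2-3$ points of $G$ satisfies (P1) and (P2). A generic list of $d^2-2$ points satisfies (P3).
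\end{lemma}

\begin{proof}
Properties (P1) and (P3) are maximal-rank conditions. Where (P1) holds, the singular functions form a vector bundle, and (P2) is a maximal-rank condition too. Thus (P3), and the conjunction of (P1) and (P2), are Zariski open on lists in $G$. They also survive small perturbations of a basis of the function space, enlargement of the space, and deletion of points other than the first. So we need one example with $m+1$ points and one with $m+2$ points.

\emph{Reduction to cubic polynomials.} Identify $\bar M$ with the traceless matrices, and put $g=e^{sX}$ for $X\in\bar M$. If $\ell$ and $\ell'$ vanish on $I$, then as $s\to0$, locally uniformly in $X$,
\begin{equation}
\begin{split}
s^{-1}\ell(g)\tau(g^{-1})&\to\ell(X),\\
-s^{-2}\ell(g)\ell'(g^{-1})&\to\ell(X)\ell'(X),\\
s^{-3}\big(\ell(g)\ell'(g^{-1})-\ell'(g)\ell(g^{-1})\big)&\to\ell(X)\ell'(X^2)-\ell'(X)\ell(X^2).
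\end{split}
\end{equation}
Also $1=\tau(gg^{-1})\in\mathcal F$. Let $\mathcal P$ be the space of polynomials $q+\Omega\circ w$ on $\bar M$, where $\deg q\le2$ and $\Omega$ is a linear functional on $\Wedge\bar M$. In these rescaled coordinates, a basis of $\mathcal P$ is a limit of functions in $\mathcal F$. It therefore suffices to find the two examples for $\mathcal P$.

\emph{Relations for $\mathcal P$.} Take $v_0=0$ and linearly independent $v_1,\dots,v_n\in\bar M$. The trapezoid rule
\begin{equation}
R_{ab}(f)=f(v_b)-f(v_a)-\tfrac12\big(df_{v_a}+df_{v_b}\big)(v_b-v_a),\qquad 0\le a<b\le n,
\end{equation}
gives $\binom{n+1}2$ relations for polynomials of degree at most two. They are independent, because the edges at each vertex are independent. They span all such relations. Indeed, homogenize and take the $n+1$ points as the first basis vectors. The values and derivatives then read off the first $n+1$ rows of a symmetric matrix, in which exactly $\binom{n+1}2$ entries are duplicates.

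Restricting to a line gives
\begin{equation}
R_{ab}(q+\Omega\circ w)=-\tfrac12\,\Omega\big(w(v_b-v_a)\big).
\end{equation}
So the relations for $\mathcal P$ are the sums $\sum_{a<b}\omega_{ab}R_{ab}$ with $\sum_{a<b}\omega_{ab}\,w(v_b-v_a)=0$. Such a sum has all $c_a=0$ exactly when $\omega$ is a circulation on the complete graph. In that case it is a combination of the triangles $R_{0b}+R_{bk}-R_{0k}$ with $1\le b<k\le n$. The bivector of a triangle is
\begin{equation}\label{eq:triangle}
w(v_b)+w(v_k-v_b)-w(v_k)=D_{v_b}v_k-D_{v_k}v_b .
\end{equation}

Now put $v_b=t^bx_b$, with $x_b$ generic and $t>0$ small. After division by $t^{2b+k}$, the bivector~\eqref{eq:triangle} tends to $D_{x_b}x_k$. For $n=m+1$, Lemma~\ref{lm:bivector}(iii) gives (P3). For $n=m$, let $\mathcal E_t$ be the span of all the $w(v_b-v_a)$. It is spanned by the bivectors~\eqref{eq:triangle} and by $w(v_b)=\frac13t^{3b}D_{x_b}x_b$. Lemma~\ref{lm:bivector}(i) gives (P1), and shows that $\mathcal E_t\to\mathcal E$.

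\emph{Hessians.} Let $n=m$, and let $v$ be a common kernel vector at $v_0$. The square of any linear form that vanishes on all the $v_b$ is singular, so $v=\sum_b\xi_bv_b$ for some $\xi$. Let $\Omega$ vanish on $\mathcal E_t$. Then $\Omega\circ w$ satisfies all the relations $R_{ab}$, so $f=\Omega\circ w-q$ is singular for some $q$ of degree at most two. For any $z$, the polynomial $\partial_zf$ has quadratic part $X\mapsto\Omega(D_Xz)$ and vanishes at $0$ and at $v_b$. Hence
\begin{equation}
\operatorname{Hess}_0f(v_b,z)=-\Omega(D_{v_b}z).
\end{equation}
It follows that $\sum_b\xi_bt^{2b}D_{x_b}z\in\mathcal E_t$ for all $z$. Lemma~\ref{lm:bivector}(ii) asserts the injectivity of a linear map, so it remains true with $\mathcal E_t$ in place of $\mathcal E$ for small $t$. Thus $\xi=0$, which proves (P2).
\end{proof}

We need one classical fact. The \emph{Gauss map} of an irreducible complex algebraic cone sends each smooth point to its tangent space. The closure of a generic fiber of this map is a linear subspace~\cite[Chapter~I, Theorem~2.3]{zak}. We can now prove the first main result.

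\begin{theorem}[Exact rank threshold]\label{th:threshold}
Let $d\ge2$. Let $U_1,\dots,U_r$ be independent Haar-random unitaries, and let $\theta$ be drawn independently from any density on the simplex. Almost surely, $\mu=(\theta_a,U_a)_a$ has the following properties.
\begin{enumerate}
\item[(a)] If $r\le d^2-3$, every decomposition of its channel with at most $r$ terms equals $\mu$, up to order and phases.
\item[(b)] If $r\ge d^2-2$, there is a smooth curve of $r$-term decompositions through $\mu$, all with the same channel, along which $\theta^\downarrow$ is not constant.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\mathcal D=(\CC^\times\times G)^r$, which has dimension $rd^2$, define
\begin{equation}
\pi(\theta,g)=\sum_{a=1}^r\theta_a\,g_a\otimes g_a^{-1}\in M\otimes M .
\end{equation}
We identify $A\otimes A'$ with the map $\rho\mapsto A\rho A'$. At \emph{real} points, meaning positive weights and unitary $g_a$, the value of $\pi$ is then the map~\eqref{eq:muc}. The real points form a connected totally real analytic submanifold of real dimension $rd^2$. So a proper algebraic subset of $\mathcal D$ meets them in a null set. Both conclusions are invariant under rescaling $\theta$, and it suffices to prove them at generic real points. A vector $(\dot\theta,\dot g)$ lies in $\ker d\pi$ exactly when $(\dot\theta_a,\theta_a\dot g_a)_a$ is a relation for $\mathcal F$.

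(a) We follow the criterion of~\cite{co,cov}. By (P1), the closure $\Sigma$ of $\pi(\mathcal D)$ is an irreducible cone of dimension $rd^2$. Its tangent space at a generic point $\pi(\theta,g)$ is the image $T(g)$ of $d\pi$, which does not depend on $\theta$. The functionals that annihilate $T(g)$ give exactly the singular functions for the list $g$.

Suppose $T$ is constant along a curve $g(t)$ through a generic list. Then every singular function $f$ satisfies $df_{g_a(t)}=0$, so $\dot g_a(0)$ lies in the kernel of its Hessian. By symmetry, (P2) holds generically at every point of the list, so $\dot g(0)=0$. Thus $T$ is generically finite, and the Gauss map of $\Sigma$ has an image of dimension $r(d^2-1)$. The closure of its generic fiber is therefore a linear space of dimension $r$. The fiber through $\pi(\theta,g)$ contains $\pi(\theta',g)$ for all $\theta'$ near $\theta$, so its closure is
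\begin{equation}\label{eq:fiber}
\spn\{g_a\otimes g_a^{-1}:1\le a\le r\}.
\end{equation}

Let $\mathcal D^\circ$ be a dense Zariski open set on which this holds, and on which each of the lists $(g_a)$ and $(g_a^{-1})$ is linearly independent. The set $\pi(\mathcal D\setminus\mathcal D^\circ)$ has dimension less than $rd^2$. So for generic $(\theta,g)$, every $(\theta',g')$ with the same image lies in $\mathcal D^\circ$ and has the same span~\eqref{eq:fiber}. Write $g'_b\otimes(g'_b)^{-1}=\sum_ac_a\,g_a\otimes g_a^{-1}$. The right side has tensor rank equal to the number of nonzero $c_a$, so $g'_b$ is a multiple of one $g_a$. The two lists thus agree up to order, and so do the weights. A decomposition with fewer nonzero terms is also excluded, since splitting a term would give a preimage outside $\mathcal D^\circ$.

(b) First let $r=d^2-2$. The space $\mathcal F$ is spanned by the matrix entries of $\rho\mapsto g\rho g^{-1}$. This map fixes $I$ and preserves the traceless matrices, so
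\begin{equation}
\dim\mathcal F\le(d^2-1)^2+1=rd^2+2 .
\end{equation}
There is a plane of functionals $\ell$ vanishing on all the $g_a$, and a plane of functionals $\ell'$ vanishing on all the $g_a^{-1}$. The products $\ell(g)\ell'(g^{-1})$ are singular, and they span at least three dimensions. Otherwise the multiplication map on $\CC^2\otimes\CC^2$ would vanish on a plane. Every such plane contains a rank-one tensor, but a product of two nonzero rational functions on $M$ is nonzero.

The values and derivatives at the $r$ points thus impose at most $rd^2-1$ independent conditions on $\mathcal F$, so there is a nonzero relation. By (P3), generically some $c_a\ne0$. For larger $r$, extend this relation by zeros. In all cases, $\ker d\pi$ generically contains a vector with $\dot\theta\ne0$.

On the real points, $\pi$ takes values in the Hermiticity-preserving maps, which are a real form of $M\otimes M$. So the complex kernel is the complexification of the real kernel, and some real kernel vector has $\dot\theta\ne0$. The rank of $d\pi$ is constant near a generic point. The constant rank theorem gives a real curve in the fiber that is tangent to this vector. Along it, $\sum_a\theta_a=\tau(\Lambda(I))$ stays equal to one. The vector $\theta$ takes infinitely many values, and hence so does $\theta^\downarrow$.
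\end{proof}

In case (a), one can estimate the Choi state by tomography and return a closest $r$-term decomposition. By compactness and uniqueness, the result converges to $\mu$ in the distance $\Delta$. In case (b), no protocol can estimate the sorted weights consistently along the curve, whatever quantum resources it has.

\subsection{Sample Complexity Lower Bounds}

As in~\cite{tujiang}, we bound the trace of a Fisher information matrix and apply an inequality of van Trees type~\cite{gilllevit}. Two changes are needed. We integrate by parts against the Haar measure, so that the prior contributes no error term. We also handle the unknown order of the terms with a smoothed maximum.

Let $H_1,\dots,H_{d^2-1}$ be an orthonormal basis of the traceless Hermitian matrices, so that $\sum_iH_i^2=(d^2-1)I$. Let $p(o\mid U)$ be the probability, or density, of the learner's complete record $o$. It is a nonnegative polynomial in the entries of the unitaries and their conjugates.

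\begin{lemma}\label{lm:vt}
Let $d\ge9$, $r\le d^2$ and $0<\varepsilon\le1/5$. Let the weights be equal and the unitaries independent and Haar-random. Suppose a protocol outputs $\nu$ with $\EE\,\Delta(\mu,\nu)^2\le\varepsilon^2$, where the expectation includes the unitaries. Let $r/3\le k\le r$. For $a\le k$, let $\partial_{a,i}$ generate a smooth Haar-preserving flow on $U(d)^r$ that moves $U_a$ to $U_ae^{\ii tH_i}$. Then
\begin{equation}
\mathcal I:=\sum_{a\le k}\sum_i\EE\big[(\partial_{a,i}\ln p)^2\big]\ge\frac{kd^4}{64\,\varepsilon^2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a record, and let $V_1,\dots,V_r$ be the unitaries that are output. For a function of one unitary $U$, let $\nabla$ be the vector of its derivatives along the curves $Ue^{\ii tH_i}$, and let $\nabla^2$ be the sum of the second derivatives. For $z=\langle V_b,U\rangle$ we have $\nabla^2z=-(d^2-1)z$, and Parseval's identity gives $|\nabla z|^2=1-|z|^2$. So $v_b=|z|^2$ satisfies
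\begin{equation}
\nabla^2v_b=2-2d^2v_b,\qquad|\nabla v_b|^2\le4(1-v_b).
\end{equation}
Put $\beta=d^2/(16\varepsilon^2)$ and $\Phi=\beta^{-1}\ln\sum_be^{\beta v_b}$. Let $q$ be the probability vector proportional to $(e^{\beta v_b})_b$, and let $\eta=\sum_bq_b(1-v_b)$. Differentiation gives
\begin{equation}\label{eq:softmax}
\begin{split}
|\nabla\Phi|^2&\le\sum_bq_b|\nabla v_b|^2\le4\eta,\\
\nabla^2\Phi&\le\sum_bq_b\big(\nabla^2v_b+\beta|\nabla v_b|^2\big)\le2-2d^2(1-\eta)+4\beta\eta .
\end{split}
\end{equation}
The entropy of $q$ equals $\beta(\Phi-1+\eta)$ and is at most $\ln r\le d^2/16$. Since $\Phi\ge\max_bv_b$, we get $\eta\le\min_b(1-v_b)+\varepsilon^2$. Also $\Delta^2\ge\frac1r\sum_a\min_b(1-v_b(U_a))$. Together these give $\frac1k\sum_{a\le k}\EE\,\eta(U_a)\le4\varepsilon^2$, and so
\begin{equation}
-\frac1k\sum_{a\le k}\EE\,\nabla^2\Phi(U_a)\ge2d^2(1-4\varepsilon^2)-2-d^2\ge\frac{d^2}2 .
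\end{equation}
Integrate by parts for each record, then use Cauchy--Schwarz and~\eqref{eq:softmax}:
\begin{equation}
\frac{kd^2}2\le\sum_{a\le k}\sum_i\EE\big[\partial_{a,i}\Phi(U_a)\;\partial_{a,i}\ln p\big]\le\sqrt{16k\varepsilon^2\,\mathcal I}.\qedhere
\end{equation}
\end{proof}

\begin{theorem}[Lower bounds]\label{th:lower}
Let $d\ge9$, $2\le r\le d^2$ and $0<\varepsilon\le1/5$. Let the weights be equal and the unitaries independent and Haar-random. Every protocol with $\EE\,\Delta^2\le\varepsilon^2$, on average over the unitaries, satisfies
\begin{equation}
N\ge\frac{rd^2}{768\,\varepsilon^2}.
\end{equation}
Every such protocol without quantum memory satisfies
\begin{equation}
N\ge\frac{r^2d^2}{256\,\varepsilon^2}.
\end{equation}
\end{theorem}

\begin{proof}
For the first bound, take $k=\lfloor r/2\rfloor$. Let the flow $(a,i)$ move $U_a$ to $U_ae^{\ii tH_i}$ and $U_{a+k}$ to $U_{a+k}e^{-\ii tH_i}$. The Stinespring isometry $T=r^{-1/2}\sum_b|b\rangle\otimes U_b$ satisfies
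\begin{equation}
T^\dagger\partial_{a,i}T=0,\qquad(\partial_{a,i}T)^\dagger\partial_{a,i}T=\tfrac2rH_i^2 .
\end{equation}
We apply the standard purification argument~\cite{ddm}. Replace each use of the channel by $T$, and each operation of the learner by an isometry. Let $\Psi$ be the final vector. Then $\partial_{a,i}\Psi$ is a sum of $N$ terms, one for each use. The terms are orthogonal, since the inner product of two of them contains $T^\dagger\partial_{a,i}T$ or its adjoint at the later use. Thus
\begin{equation}
\sum_{a\le k}\sum_i\|\partial_{a,i}\Psi\|^2=Nk\,\tfrac2r\,(d^2-1)\le Nd^2 .
\end{equation}
Any measurement of $\Psi$ has Fisher information at most $4\|\partial_{a,i}\Psi\|^2$ in the direction $(a,i)$. So $\mathcal I\le4Nd^2$, and Lemma~\ref{lm:vt} gives the first bound.

For the second bound, take $k=r$, and let the flow $(a,i)$ move only $U_a$. Condition on the earlier rounds. Purifying the probe and refining the measurement to rank one can only increase the Fisher information. With probe $\chi$ and POVM $\{|\phi_o\rangle\langle\phi_o|\}$, define $\Gamma_o\in M$ by $\langle\Gamma_o,A\rangle=\langle\phi_o|A\otimes I|\chi\rangle$. Summing over the basis $I,H_1,H_2,\dots$ shows that $\sum_o\|\Gamma_o\|_2^2=d^2$. The outcome probabilities are $p_o=\frac1r\sum_a|\langle\Gamma_o,U_a\rangle|^2$, so
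\begin{equation}
\sum_{a,i}(\partial_{a,i}p_o)^2\le\frac4{r^2}\sum_a|\langle\Gamma_o,U_a\rangle|^2\sum_i|\langle\Gamma_o,U_aH_i\rangle|^2\le\frac4r\,p_o\|\Gamma_o\|_2^2 .
\end{equation}
This count, in the style of Gill and Massar~\cite{gillmassar}, bounds the contribution of one round by $4d^2/r$. The chain rule for Fisher information gives $\mathcal I\le4Nd^2/r$, and Lemma~\ref{lm:vt} completes the proof.
\end{proof}

\subsection{Stability of Random Decompositions}

To obtain upper bounds we need a quantitative form of uniqueness. Every Kraus operator of the channel is a linear combination $A_x=\sum_ax_aU_a$. We will show that such a combination is close to a multiple of a unitary only if one coefficient dominates. By the polar decomposition, the $\|\cdot\|_2$-distance from $A$ to the multiples of unitaries is
\begin{equation}
\sd(A)=\big(\|A\|_2^2-\|A\|_1^2\big)^{1/2},
\end{equation}
the standard deviation of the singular values of $A$.

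\begin{definition}[Rigid list]
Let $\kappa=2^{-19}3^{-6}$. The list $U_1,\dots,U_r$ is \emph{rigid} if, for all $x\in\CC^r$,
\begin{gather}
\tfrac12\|x\|^2\le\|A_x\|_2^2\le\tfrac32\|x\|^2,\label{eq:R1}\\
\sd(A_x)\ge\kappa\big(\|x\|^2-\max_a|x_a|^2\big)^{1/2}.\label{eq:R2}
\end{gather}
A decomposition is rigid if its list of unitaries is rigid.
\end{definition}

\begin{lemma}\label{lm:rigid}
There is a universal constant $c_0\in(0,1/81]$ such that, for $r\le c_0d^2$, a list of $r$ independent Haar-random unitaries is rigid with probability at least $1-e^{-c_0d^2}$.
\end{lemma}

\begin{proof}
Taking $c_0$ small forces $d$ to be large. We use a net argument of the kind in~\cite{hlw}. By~\cite[Corollary~17]{meckes}, a real function on $U(d)^r$ that is $L$-Lipschitz for our norm on $M^r$ deviates from its mean by more than $t$ with probability at most $2e^{-d^2t^2/(12L^2)}$. For a unit vector $x$, the map $U\mapsto A_x$ is $1$-Lipschitz and $\EE\|A_x\|_2^2=1$. In particular, $1-\kappa\le\EE\|A_x\|_2\le1$ for large $d$.

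Let $\varphi:M\to\mathbb R$ be $2$-Lipschitz. A union bound over a $\frac12$-net gives $\|A_x\|_2\le4$ for all unit $x$, with probability at least $1-e^{-cd^2}$. On this event, $\varphi(A_x)-\EE\varphi(A_x)$ is $10$-Lipschitz in $x$. A second union bound, over a $\kappa/20$-net of size at most $C^r$, gives
\begin{equation}\label{eq:uniform}
|\varphi(A_x)-\EE\varphi(A_x)|\le\kappa\qquad\text{for all unit }x,
\end{equation}
again with probability at least $1-e^{-cd^2}$, provided $c_0$ is small. We apply~\eqref{eq:uniform} a total of $r+2$ times, which is absorbed by decreasing $c_0$. The choice $\varphi=\|\cdot\|_2$ gives $1-2\kappa\le\|A_x\|_2\le1+\kappa$, and hence~\eqref{eq:R1}. For~\eqref{eq:R2}, let $x$ be a unit vector and put $\eta^2=1-\max_a|x_a|^2$.

\emph{Case $\eta\ge1/16$.} Let $s$ be a uniformly chosen singular value of the random matrix $A_x$. Expand $\EE s^{2k}=\EE\,\tau((A_x^\dagger A_x)^k)$. By phase invariance, a term survives only if the indices of its adjoint factors are a rearrangement of the other indices. This gives
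\begin{equation}
\EE s^2=1,\qquad\EE s^4=2-\sum_a|x_a|^4\ge1+\eta^2,\qquad\EE s^6\le6 .
\end{equation}
By Cauchy--Schwarz,
\begin{equation}
\eta^4\le\big(\EE(s^2-1)^2\big)^2\le\EE(s-1)^2\;\EE(s+1)^6\le3^6\big(2-2\,\EE\|A_x\|_1\big).
\end{equation}
So $\EE\|A_x\|_1\le1-4\kappa$. Applying~\eqref{eq:uniform} to $\|\cdot\|_1$ yields $\sd(A_x)\ge\|A_x\|_2-\|A_x\|_1\ge\kappa$.

\emph{Case $\eta<1/16$.} Let $x_a$ be the largest coefficient, and write
\begin{equation}\label{eq:Y}
A_x=x_aU_a(I+Y),\qquad Y=\sum_{b\ne a}y_bU_a^\dagger U_b,\qquad R=\tfrac12(Y+Y^\dagger).
\end{equation}
Here $\|y\|=\eta/|x_a|\le1/15$. Let $\varphi(Y)=\tau(R_+)-|\tau(R)|$, where $R_+$ is the positive part of $R$. This function is $2$-Lipschitz and positively homogeneous. For fixed $a$, the matrices $U_a^\dagger U_b$ are independent and Haar-random. For unit $y$ we have $\EE\,\tau(R^2)=\frac12$ and $\EE\,\tau(R^4)\le\EE\|Y\|_4^4\le2$, so H\"older's inequality gives $\EE\,\tau(|R|)\ge\frac14$. The law of $R$ is symmetric and $\EE|\tau(R)|\le1/d$, so $\EE\varphi(Y)\ge\frac18-\frac1d$. By~\eqref{eq:uniform}, $\varphi(Y)\ge\|y\|/10$ for all $a$ and $y$.

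By the Fan--Hoffman inequality~\cite[Proposition~III.5.1]{bhatia}, the ordered singular values $s_i$ of $I+Y$ dominate the ordered eigenvalues of $I+R$. Their mean $\bar s$ is at most $\|I+Y\|_2\le1+|\tau(R)|+\frac12\|Y\|_2^2$. Therefore
\begin{equation}
\sd(I+Y)\ge\frac1d\sum_i(s_i-\bar s)_+\ge\varphi(Y)-\tfrac12\|Y\|_2^2\ge\frac{\|y\|}{10}-\frac34\|y\|^2\ge\frac{\|y\|}{20}.
\end{equation}
Multiplying by $|x_a|$ gives $\sd(A_x)\ge\eta/20$.
\end{proof}

\begin{theorem}[Dimension-free stability]\label{th:stable}
If $\mu$ and $\nu$ are rigid $r$-term decompositions with arbitrary weights, then
\begin{equation}
B(\mu,\nu)\le\Delta(\mu,\nu)\le C\,B(\mu,\nu).
\end{equation}
Moreover, a rigid $\mu$ is the only decomposition of its channel, of any length, up to order, phases, terms of weight zero and splitting of terms.
\end{theorem}

\begin{proof}
By~\eqref{eq:R2}, the only unitaries in the span of the $U_a$ are their multiples. By~\eqref{eq:R1}, the $U_a$ are independent, so the channel fixes their total weights. This proves the last assertion. The inequality $B\le\Delta$ is immediate.

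Write $\nu=(\theta'_b,V_b)_b$, $K=K(\mu)$ and $K'=K(\nu)$, and let $W$ attain $B=B(\mu,\nu)$. Put $x^b=(W_{ba}\sqrt{\theta_a})_a$ and $\delta_b=\|K'_b-A_{x^b}\|_2$, so that $\sum_b\delta_b^2=B^2$. Let $a(b)$ index a largest entry of $x^b$. Since $K'_b$ is a multiple of a unitary, \eqref{eq:R2} and~\eqref{eq:R1} give
\begin{equation}\label{eq:rows}
\sum_{a\ne a(b)}|x^b_a|^2\le\delta_b^2/\kappa^2,\qquad\big\|K'_b-x^b_{a(b)}U_{a(b)}\big\|_2\le C\delta_b .
\end{equation}
Call $b$ \emph{matched} if $|\langle V_b,U_{a(b)}\rangle|^2>\frac34$. If $b$ is not matched, the second norm in~\eqref{eq:rows} is at least $\frac12|x^b_{a(b)}|$, so $\|x^b\|\le C\delta_b$. Condition~\eqref{eq:R1} for $\nu$ gives $\sum_b|\langle V_b,U_a\rangle|^2\le\frac32$. Hence distinct matched indices $b$ have distinct $a(b)$. Choose a permutation $\sigma$ with $\sigma(a(b))=b$ for every matched $b$. Then
\begin{equation}
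\sum_a\theta_a\big(1-|W_{\sigma(a)a}|^2\big)=\sum_a\sum_{b\ne\sigma(a)}|x^b_a|^2\le CB^2 .
\end{equation}
Let $P$ have the phase of $W_{\sigma(a)a}$ in position $(\sigma(a),a)$, and zeros elsewhere. By~\eqref{eq:R1},
\begin{equation}
\|(W-P)K\|^2\le\tfrac32\sum_{a,b}\theta_a|W_{ba}-P_{ba}|^2=3\sum_a\theta_a\big(1-|W_{\sigma(a)a}|\big)\le CB^2 .
\end{equation}
The triangle inequality gives $\|K'-PK\|\le CB$.
\end{proof}

\subsection{Learning the Unitaries and the Weights}

Theorem~\ref{th:stable} lets us learn a decomposition by fitting it to an estimate of the Choi state. To remove the dimension from the leading error of the weights, we add a second stage. It measures observables that are insensitive, to first order, to the errors in the estimated unitaries.

\begin{lemma}\label{lm:dual}
If $V_1,\dots,V_r$ is rigid, there are Hermitian matrices $S_a$ with $\|S_a\|_2\le C$ and $\langle V_aS_a,V_b\rangle=\delta_{ab}$ for all $a,b$.
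\end{lemma}

\begin{proof}
Fix $a$, and define $Y$ and $R$ as in~\eqref{eq:Y} for the list $V$ and an arbitrary vector $y$. For real $\alpha$ and small $s>0$,
\begin{equation}
I+sY=e^{-s\alpha}e^{s(Y-R)}+s(\alpha I+R)+O(s^2),
\end{equation}
and the first term is a multiple of a unitary. So~\eqref{eq:R2} gives $\kappa\|y\|\le\|\alpha I+R\|_2$. Since $\|R\|_2\le2\|y\|$, we obtain $|\alpha|\le(1+2/\kappa)\|\alpha I+R\|_2$. The real functional $\alpha I+R\mapsto\alpha$ is therefore well defined, and it is represented by a Hermitian $S_a$ with $\|S_a\|_2\le1+2/\kappa$. This means that $\tau(S_a)=1$ and $\operatorname{Re}\tau(S_aY)=0$ for all complex $y$, which is the claim.
\end{proof}

We use the tomography method of Pelecanos, Spilecki, Tang and Wright~\cite{pstw}, which we call $\textsc{Tomo}(n)$. It prepares $n$ copies of the Choi state and applies the random purification channel (\cite{twz}; see~\cite[Theorem~1.1]{pstw}). For a state of rank at most $r$, this channel returns $n$ copies of one uniformly random purification with an $r$-dimensional reference. In our notation the purification is $\psi=WK(\mu)$, with $W$ Haar-random. The method then applies Hayashi's measurement~\cite{hayashi}, whose outcome $\hat K$ is a unit vector with density proportional to $|\langle\hat K,\psi\rangle|^{2n}$. Thus, up to a phase,
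\begin{equation}\label{eq:hayashi}
\hat K=\sqrt{1-t}\;\psi+\sqrt t\;\zeta,\qquad\EE t\le\frac{rd^2-1}n,\qquad\EE t^2\le\frac{r^2d^4}{n^2}.
\end{equation}
Here $t$ has the law $\mathrm{Beta}(rd^2-1,n+1)$, and $\zeta$ is a uniform unit vector orthogonal to $\psi$, independent of $t$. The rigid decompositions form a compact set, so the minima below exist.

\begin{algorithm}[H]
\caption{Estimator for a mixed unitary channel with unknown unitaries}
\label{alg:blind}
\begin{algorithmic}[1]
\Require The rank $r$, and an even number $N$ of uses of $\Lambda$.
\Ensure A decomposition $\nu=(\theta'_a,V_a)_a$ and refined weights $\tilde\theta$.
\State Run $\textsc{Tomo}(N/2)$ to obtain $\hat K$.
\State Choose a rigid $\nu$ that minimizes $\min_{W\in U(r)}\|\hat K-WK(\nu)\|$.
\State Set $Q_a=|V_aS_a\rangle\langle V_aS_a|\otimes I_r$, with $S_a$ from Lemma~\ref{lm:dual}.
\State Run $\textsc{Tomo}(N/2)$ on fresh copies to obtain $\hat K'$.
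\State \Return $\nu$ and $\tilde\theta_a=\langle\hat K'|Q_a|\hat K'\rangle$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bounds]\label{th:upper}
Let $\mu$ be a rigid decomposition with arbitrary weights. Algorithm~\ref{alg:blind} achieves
\begin{align}
\EE\,\Delta(\mu,\nu)^2&\le\frac{Crd^2}N,\label{eq:upA}\\
\EE\,\|\tilde\theta^\downarrow-\theta^\downarrow\|^2&\le\frac CN+\frac{C(r+d)r^2d^4}{N^2}.\label{eq:upB}
\end{align}
If $\theta_{\min}=\min_a\theta_a>0$, a non-concatenating IOMS protocol achieves
\begin{equation}\label{eq:upC}
\EE\,\Delta(\mu,\nu)^2\le\frac{Crd^2}{\theta_{\min}N}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Proof of~\eqref{eq:upA}.} By~\eqref{eq:hayashi}, $\|\hat K-\psi\|^2\le2t$ for a suitable phase. Since $\mu$ is a candidate in step 2, the triangle inequality gives $B(\mu,\nu)^2\le8t$. Theorem~\ref{th:stable} gives $\Delta^2\le Ct$. This proves~\eqref{eq:upA}, and also $\EE\Delta^4\le Cr^2d^4/N^2$.

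\emph{Proof of~\eqref{eq:upB}.} Condition on $\nu$. Reorder and rephase the true terms so that $\Delta=\|K(\mu)-K(\nu)\|$. With $\gamma_b=\|U_b-V_b\|_2$, we have $\sqrt{\theta_b}\,\gamma_b\le2\|\sqrt{\theta_b}\,U_b-\sqrt{\smash[b]{\theta'_b}}\,V_b\|_2$, and so $\sum_b\theta_b\gamma_b^2\le4\Delta^2$. For any purification $\psi$ of $J_\mu$,
\begin{equation}
\bar\theta_a:=\langle\psi|Q_a|\psi\rangle=\sum_b\theta_b\,|\langle V_aS_a,U_b\rangle|^2 .
\end{equation}
By Lemma~\ref{lm:dual}, a term with $b\ne a$ is at most $C\theta_b\gamma_b^2$. For $b=a$, put $X=V_a^\dagger U_a-I$. Unitarity gives $X+X^\dagger=-X^\dagger X$, and $S_a$ is Hermitian, so
\begin{equation}
|\langle V_aS_a,U_a\rangle|^2=1-\tau(S_aX^\dagger X)+|\tau(S_aX)|^2 .
\end{equation}
Since $\|S_a\|_{\op}\le C\sqrt d$, it follows that $|\bar\theta_a-\theta_a|\le C\Delta^2+C\sqrt d\,\theta_a\gamma_a^2$. Hence
\begin{equation}\label{eq:bias}
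\|\bar\theta-\theta\|^2\le C(r+d)\Delta^4 .
\end{equation}

Now apply~\eqref{eq:hayashi} to the second run. As $\|Q_a\|_{\op}\le C$,
\begin{equation}
|\tilde\theta_a-\bar\theta_a|\le2\sqrt t\,|\langle\zeta|Q_a|\psi\rangle|+Ct,\qquad\EE|\langle\zeta|Q_a|\psi\rangle|^2\le\frac{C\bar\theta_a}{rd^2-1}.
\end{equation}
Therefore $\EE\|\tilde\theta-\bar\theta\|^2\le\frac CN\sum_a\bar\theta_a+Cr^3d^4/N^2$. We also have
\begin{equation}
\frac1N\sum_a\bar\theta_a\le\frac{1+\sqrt r\,\|\bar\theta-\theta\|}N\le\frac1N+\frac r{N^2}+\|\bar\theta-\theta\|^2 .
\end{equation}
Combine these bounds with~\eqref{eq:bias} and average over $\nu$. Sorting does not increase Euclidean distance, so~\eqref{eq:upB} follows.

\emph{Proof of~\eqref{eq:upC}.} Measure each copy of the Choi state with the uniform rank-one POVM. By the proof of~\cite[Theorem~2]{gkkt}, the linear inversion estimate $\hat J$ satisfies
\begin{equation}
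\Pr\big(\|\hat J-J_\mu\|_{\op}\ge s\big)\le2e^{Cd^2-cNs^2}\qquad(0<s\le1).
\end{equation}
Output a rigid $\nu$ that minimizes $\|\hat J-J_\nu\|_{\op}$. Then $J_\nu-J_\mu$ has rank at most $2r$ and operator norm at most $\min\{1,2\|\hat J-J_\mu\|_{\op}\}$. Integrating the tail gives $\EE\Tr\big[(J_\nu-J_\mu)^2\big]\le Crd^2/N$.

To pass to the Bures distance we use a Procrustes inequality, as in~\cite{procrustes}. Let $A$ and $A'$ be the $d^2\times r$ matrices whose columns are the two Kraus lists. Multiply $A'$ on the right by a unitary so that $A^\dagger A'\succeq0$, and put $X=A'-A$ and $S=A'+A$. Then $J_\nu-J_\mu=\frac12(XS^\dagger+SX^\dagger)$, the matrix $S^\dagger X$ is Hermitian, and $S^\dagger S\succeq A^\dagger A\succeq\frac12\theta_{\min}I$ by~\eqref{eq:R1}. Thus
\begin{equation}
\Tr\big[(J_\nu-J_\mu)^2\big]=\tfrac12\Tr\big[(S^\dagger X)^2\big]+\tfrac12\Tr\big[X^\dagger XS^\dagger S\big]\ge\tfrac14\theta_{\min}B(\mu,\nu)^2 .
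\end{equation}
Theorem~\ref{th:stable} completes the proof.
\end{proof}

By Lemma~\ref{lm:rigid}, the theorem applies to Haar-random unitaries with probability at least $1-e^{-c_0d^2}$ when $r\le c_0d^2$. For $r\ge2$, the leading term in~\eqref{eq:upB} has the optimal order in the worst case over the weights. This is so even with known unitaries, because one classical sample from $\theta$ then simulates one channel use. For the full decomposition, our upper and lower bounds match.

\begin{corollary}[Quantum advantage]\label{cor:tight}
Let $2\le r\le c_0d^2$ and $4e^{-c_0d^2}\le\varepsilon^2\le1/25$. Let the weights be equal and the unitaries independent and Haar-random. The least number of channel uses that achieves $\EE\,\Delta^2\le\varepsilon^2$, on average over the unitaries, is
\begin{equation}
\Theta\!\left(\frac{rd^2}{\varepsilon^2}\right)\text{ with quantum memory},\qquad\Theta\!\left(\frac{r^2d^2}{\varepsilon^2}\right)\text{ without it}.
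\end{equation}
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{th:lower}. For the upper bounds, use~\eqref{eq:upA} and~\eqref{eq:upC} with $\theta_{\min}=1/r$. Since $\Delta^2\le2$, the lists that are not rigid contribute at most $2e^{-c_0d^2}\le\varepsilon^2/2$.
\end{proof}

\section{Conclusions}

A generic mixed unitary channel determines its own $r$-term decomposition exactly when $r\le d^2-3$. For Haar-random unitaries and ranks up to a constant fraction of this threshold, recovering the individual terms costs the same order of channel uses as tomography at Kraus rank $r$. In that range, collective measurements recover the sorted weights at a dimension-free asymptotic rate.

\textit{Practical directions.} Theorem~\ref{th:threshold} concerns null sets, so it also holds for any distribution of unitaries with a density. This includes distributions concentrated near the identity, as one expects for weak noise. Our sample bounds need well-separated unitaries, and it would be useful to know how they degrade with the noise strength. State-preparation and measurement errors also remain to be treated.

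\textit{Theoretical directions.} The fit in step 2 of Algorithm~\ref{alg:blind} is nonconvex. Deciding whether a channel is mixed unitary is NP-hard in the worst case~\cite{leewatrous}, and we do not know whether random instances with $d\ll r\le c_0d^2$ can be solved in time polynomial in $d$. It is also open how the sample complexity grows as $r$ approaches $d^2-3$, and whether single-copy measurements attain the leading term of~\eqref{eq:upB} in the whole range.

\textit{Outlook.} Below the threshold, the unitaries in a generic mixture are determined by the channel and can be inferred from data. A mixed unitary noise model of this kind does not have to be specified in advance.

\end{document}
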